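\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=0.8in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{\LARGE \textbf{Plants whose uncertainty sets have bounded complexity}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines the linear, discrete-time, single-input single-output plants whose set of possible states, under bounded disturbances and bounded measurement noise, can be stored exactly with a number of parameters that does not grow with time. Up to gain, delay, inversion and upsampling, they are the ratios of two binomials and two families of resonators with rational angle. For these plants one finite set of facet directions serves for all times and all measurements. For every other plant the number of facets is unbounded, almost surely so under uniformly distributed noise, and no continuous statistic of fixed dimension determines the set.
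\end{abstract}

\section{INTRODUCTION}

Suppose that nothing is known about the input of a linear plant, or about the errors in measuring its output, beyond bounds on their size. The states that the measurements have not ruled out form a polytope, the \textit{uncertainty set}. It plays the role that the conditional distribution plays in stochastic filtering. There, it is a classical problem to find the models for which a fixed number of parameters describes the conditional distribution at all times, the Kalman filter and the filter of Bene\v{s} \cite{benes} being the best known examples. We ask the corresponding question here. For which plants is there an exact, finite-dimensional description of the uncertainty sets?

The recursion for uncertainty sets goes back to \cite{schweppe} and \cite{wits}. Exact implementations commonly rely on Fourier--Motzkin elimination, as in \cite{shamma}. Their cost has led to many methods which keep the description small by giving up exactness, see for example \cite{blanchini,scott,cong}. One such device is to prescribe the facet directions in advance. These template polyhedra are used in program analysis \cite{ssm} and in control \cite{houska}.

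The closest work is that of Hill, Luo and Schwerdtfeger \cite{hls}, continued in \cite{hl}. They show that the normal directions of an uncertainty set are propagated by a dual plant, in a way governed by which of the input and output bounds are active, and that new facets can arise from ridges. They also raise the question of whether complexity levels off. In their simulations it fluctuates without visible trend for a fifth order plant, and grows quickly for higher orders. Their dual description is our starting point.

Some plants of bounded complexity can be read off from known facts. For a first order plant the uncertainty set is an interval. Inequalities of the form $\pm x_i\pm x_j\le c$ keep that form when variables are eliminated \cite{dill,mine}, which takes care of plants such as $(1+\lambda)/(1+\lambda^4)$. On the other hand, sparsity of the constraints does not by itself keep projections simple \cite{gartner}. As far as we know, the problem of finding all plants of bounded complexity has not been posed before.

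In this paper we solve it for scalar plants of every order, with no assumption of stability. The answer is a short explicit list. It is the same whether one asks for a fixed template, for a bound on the number of facets, for such a bound along a random noise sequence, or only for some continuous finite-dimensional statistic. Most of the work lies in showing that the list is complete.

\section{Basic Setup}

The plant $P$ is known, linear, time-invariant and causal, with scalar input $u_t$ and scalar output $y_t$, $t\ge0$. The measurements are $z_t=y_t+w_t$, and $|u_t|\le1$, $|w_t|\le1$. Other positive bounds can be absorbed into the gain of $P$. The initial state $\mathbf{x}_0$ is fixed and known. The uncertainty set $S_k$ consists of the states $\mathbf{x}_k$ compatible with these data and with $z_0,\ldots,z_{k-1}$. The history $z_0,\ldots,z_{k-1}$ is \textit{consistent} if $S_k\ne\emptyset$.

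\subsection{Notation}

The unit delay is $\lambda$, and $X_L$ is the space of real polynomials in $\lambda$ of degree less than $L$. The remainder of $f$ on division by $d$ is $f\bmod d$. The line spanned by a non-zero vector $f$ is $\R f$.

\subsection{Transfer function and state}

Write $P=n/d$, where $n$ and $d$ are coprime real polynomials, $d(0)=1$, and the order $m=\max(\deg n,\deg d)$ is at least one. We use the controllable realization
\[
u=d(\lambda)\xi,\qquad y=n(\lambda)\xi,\qquad \mathbf{x}_t=(\xi_{t-m},\ldots,\xi_{t-1}).
\]
This is the realization in \cite{hls}, except that we do not require $\deg d=m$.

At time $k$, a polynomial $f$ defines the linear functional $\langle f,\xi\rangle=(f(\lambda)\xi)_{k-1}$. The elements of $X:=X_m$ are the functionals of the state $\mathbf{x}_k$, and for these we also write $\langle f,\mathbf{x}_k\rangle$. The values $u_{k-1-j}$ and $y_{k-1-j}$ are given by $\lambda^jd$ and $\lambda^jn$, which we call the input and output \textit{signals} of age $j\ge0$. An input signal and an output signal count as different objects even if they are equal as polynomials.

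\subsection{Polytopes}

The support function of a non-empty polyhedron $S\subset\R^m$ is $h_S(f)=\sup_{\mathbf{x}\in S}\langle f,\mathbf{x}\rangle$. Its \textit{complexity} $\nu(S)$ is the least number of linear inequalities that describe it. If $S$ has interior points, this is the number of its facets.

\begin{definition}
A finite set $\mathcal{F}\subset X$ is an \emph{exact template} for $P$ if, for every $k$ and every consistent history,
\[
S_k=\{\mathbf{x}:\langle f,\mathbf{x}\rangle\le h_{S_k}(f)\text{ for all }f\in\mathcal{F}\}.
\]
\end{definition}

\subsection{Propagation of directions}

For a set $E$ of signals, finite or infinite, put
\[
W_L(E)=\spn(E)\cap X_L,\qquad W(E)=W_m(E).
\]
Thus $W(E)$ consists of the functionals of the state whose values are fixed once the signals in $E$ are held at their bounds. Each $W_L(E)$ is already attained by a finite subset of $E$.

\begin{proposition}\label{prop}
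Write $E=E_0\cup\lambda E'$, where $E_0\subset\{n,d\}$ holds the signals of age zero. For $L\ge m$,
\[
W_{L+1}(E)=\spn(E_0)+\lambda W_L(E').
\]
In particular $W(E)=\Phi_{E_0}(W(E'))$, where $\Phi_{E_0}(V):=(\spn(E_0)+\lambda V)\cap X$.
\end{proposition}

Indeed, if $f_0\in\spn(E_0)$ then $\deg f_0\le L$, so $f_0+\lambda f$ has degree at most $L$ exactly when $f\in X_L$.

Suppose that $\deg d=m$. Let $\ell(f)$ be the coefficient of $\lambda^{m-1}$ in $f\in X$, and put
\[
b=n\bmod d,\qquad Uf=\lambda f\bmod d,\qquad Yf=\lambda f\bmod n,
\]
where $Y$ is used only if also $\deg n=m$. For subspaces $V\subset X$ we then have
\begin{equation}\label{four}
\Phi_d(V)=UV,\qquad \Phi_n(V)=YV,\qquad \Phi_{n,d}(V)=UV+\R b,\qquad \Phi_\emptyset(V)=U(V\cap\ker\ell).
\end{equation}
The matrix of $U$ is the dual system matrix $\mathbf{A}^*$ of \cite{hls}, and (\ref{four}) is the linear part of the propagation rule found there. The four maps correspond to $(y_k,u_k)$ lying on a horizontal side, on a vertical side, at a corner, or in the interior of its square of allowed values.

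\section{Dual solutions and complexity}

This section relates the subspaces $W(E)$, which depend only on the plant, to the uncertainty sets.

\subsection{Dual solutions}

A \textit{dual solution} is a finitely supported real function $\mu$ on the signals for which
\[
f_\mu:=\sum_e\mu(e)\,e\in X.
\]
Its values are Lagrange multipliers for the bounds on the signals. A non-zero dual solution is \textit{elementary} if its support is minimal. It is then determined by its support up to a factor, so $f_\mu$ spans $W(\supp\mu)$.

We use the following theorem of Rockafellar \cite{rock}. Every non-zero vector $\mu$ of a subspace of $\R^N$ is a sum of elementary vectors of that subspace, each of which has the sign of $\mu$ wherever it is non-zero. It follows that every $W(E)$ is spanned by vectors $f_\mu$ with $\mu$ elementary.

\begin{definition}
The pair $(n,d)$ is \emph{finite} if there are only finitely many subspaces $W(E)$, or equivalently only finitely many lines $\R f_\mu$ with $\mu$ elementary. It is \emph{wild} if there is a set $E$ with $W(E)=0$ for which $W(E\cup\{e\})$ takes infinitely many values as $e$ ranges over the signals.
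\end{definition}

\subsection{Fundamental theorem}

An infinite supply of possible facet directions does not in itself make complexity unbounded, since different directions might require different measurements. The second part of the next theorem says that for a wild pair arbitrarily many facets can be present at once, and can be moved independently.

\begin{theorem}\label{fund}
\begin{enumerate}
\item[(i)] If $(n,d)$ is finite, then $P$ has an exact template. It consists of two opposite vectors from each line $\R f_\mu$ with $\mu$ elementary.
\item[(ii)] If $(n,d)$ is wild, then for every $s\ge1$ there are an integer $T$ and a non-empty open set $\Omega\subset(-1,1)^{2T}$ with the following properties. If $k\ge T$ and $(u_t,w_t)_{k-T\le t<k}\in\Omega$, then $S_k$ has interior points and at least $s$ facets, whatever the earlier noise. If $S_T$ is determined by a continuous map from the consistent histories to $\R^D$, then $D\ge s-m$.
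\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{appA}.

\section{Main results}

We first describe the list.

\begin{definition}\label{list}
The plant is \emph{exceptional} if
\[
P(\lambda)=\kappa\,\lambda^cR(\lambda^r)\qquad\text{or}\qquad P(\lambda)=\kappa\,\lambda^c/R(\lambda^r),
\]
where $\kappa\ne0$ is real, $c\ge0$ and $r\ge1$ are integers, and $R$ has one of the forms
\[
\mathrm{(I)}\ \ \frac{1-\alpha\lambda^p}{1-\beta\lambda^q},\qquad
\mathrm{(II)}\ \ \frac{1-\alpha\lambda}{1-2\rho\lambda\cos\theta+\rho^2\lambda^2},\qquad
\mathrm{(III)}\ \ \frac{1-\rho^2\lambda^2}{1-2\rho\lambda\cos\theta+\rho^2\lambda^2}.
\]
Here $p,q\ge1$ are integers, $\alpha$ and $\beta$ are real and may be zero, $\rho>0$, and $\theta\in(0,\pi)$ is a rational multiple of $\pi$. The fraction \emph{(I)} need not be in lowest terms.
\end{definition}

\begin{theorem}\label{main1}
If $P$ is exceptional, then $(n,d)$ is finite. Otherwise $(n,d)$ is wild.
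\end{theorem}

So one of the two parts of Theorem \ref{fund} applies to every plant, and this answers the question of the Introduction.

\begin{theorem}\label{main2}
The following statements are equivalent.
\begin{enumerate}
\item[(a)] $P$ is exceptional.
\item[(b)] $P$ has an exact template.
\item[(c)] $\nu(S_k)$ is bounded over all $k$ and all consistent histories.
\item[(d)] There are an integer $D$ and, for each $k$, a continuous map from the consistent histories $z_0,\ldots,z_{k-1}$ to $\R^D$ whose value determines $S_k$.
\item[(e)] When all the $u_t$ and $w_t$ are independent and uniform on $[-1,1]$, the sequence $\nu(S_k)$ is bounded with positive probability.
\end{enumerate}
When they hold, the vector $\mathbf{h}_k=(h_{S_k}(f))_{f\in\mathcal{F}}$ associated with an exact template obeys a time-invariant recursion $\mathbf{h}_{k+1}=\Psi(\mathbf{h}_k,z_k)$, in which each component of $\Psi$ is a minimum of finitely many affine functions.
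\end{theorem}

The proofs are in Appendices \ref{appB} and \ref{appC}. Here is the reason for the shape of the list. Unless the pair is wild, a power of $U$ is scalar. The maps (\ref{four}) can then be combined to project directions from one hyperplane onto another, and going back and forth between two hyperplanes usually produces infinitely many directions. There are only two ways to avoid this. Either the dynamics splits into planes, on which a cyclic or dihedral group acts, or the impulse response has at most two non-zero terms in each period. The first leads to (II) and (III), and the second to (I).

\begin{remark}\label{size}
For $P=\kappa\lambda^c(1-\alpha\lambda^p)/(1-\beta\lambda^q)$ the proof gives an exact template with at most $5\max(c+p,q)^2$ elements.
\end{remark}

\section{Examples}

In an exceptional plant the roots of $d$ are simple and their ratios are roots of unity. The same is true of the non-zero roots of $n$. Hence the double integrator is not exceptional, and for each $m\ge2$ the exceptional plants form a set of measure zero. For almost every fifth order plant, therefore, uniform noise gives $\limsup_k\nu(S_k)=\infty$ with probability one. This is a statement about peaks, and does not conflict with the absence of a trend in the simulations of \cite{hls}. By contrast, the stable fifth order plant $(1-\lambda/2)/(1-\lambda^5/3)$ never needs more than $125$ inequalities.

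The moving sum $1+\lambda+\cdots+\lambda^m=(1-\lambda^{m+1})/(1-\lambda)$ is of type (I). The argument of Appendix \ref{suffI} shows that the $m(m+1)$ polynomials $\pm(\lambda^i+\cdots+\lambda^j)$, $0\le i\le j<m$, form an exact template.

The condition on roots is not sufficient. Compare
\[
P_1=\frac{\lambda}{1-\lambda+\lambda^2-\lambda^3},\qquad P_2=\frac{\lambda}{1-2\lambda+2\lambda^2-\lambda^3}.
\]
The denominators have the roots $1,\pm i$ and $1,e^{\pm i\pi/3}$. Both system matrices have finite order, so without measurements both plants have reachable sets of bounded complexity. The plant $P_1=\lambda(1+\lambda)/(1-\lambda^4)$ is exceptional. But if an exceptional plant has a monomial numerator, its denominator has at most three terms or is a finite geometric series. So $P_2$ is not exceptional, and it has no exact continuous finite-dimensional filter.

\section{CONCLUSIONS}

We have found all scalar plants whose uncertainty sets have bounded complexity. For them the exact estimator is a piecewise affine system of fixed dimension. For all others, no continuous change of representation can remove the need for an unbounded number of parameters. The list does not depend on the sizes of the noise bounds.

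We have not estimated how fast complexity can grow outside the list, and the multivariable case remains open. The classification uses the fact that a single group of symmetries permutes all the constraints of each kind, which fails when there are several inputs or outputs.

\appendix

\section{Proof of Theorem \ref{fund}}\label{appA}

\subsection{Part (i)}

We first express the initial condition through signals. Extend $\xi$ back to time $-2m$. Since $n$ and $d$ are coprime and one of them has degree $m$, the $2m$ signals of age less than $m$ form a basis of $X_{2m}$. So the values $u_t,y_t$ for $-m\le t<0$ are coordinates for $(\xi_{-2m},\ldots,\xi_{-1})$, and we can impose the known $\mathbf{x}_0$ by fixing them suitably. Hence $S_k$ is the set of final states of the sequences with $\langle e,\xi\rangle\in I_e$ for all signals $e$ of age less than $k+m$, where each $I_e$ is a compact interval or a point.

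By Farkas' lemma, $\mathbf{x}\in S_k$ if and only if
\[
\langle f_\mu,\mathbf{x}\rangle\le\sum_e\max_{v\in I_e}\mu(e)v
\]
for all dual solutions $\mu$ supported on these signals. Both sides are additive over the decomposition in Rockafellar's theorem, so elementary $\mu$ suffice. Those with $f_\mu=0$ can be dropped because $S_k\ne\emptyset$. The remaining inequalities have their normals in the stated template, up to positive factors. \qed

\subsection{Part (ii)}

Let $E$ be as in the definition of a wild pair, and replace it by a linearly independent subset with the same span. Then no non-zero dual solution is supported in $E$. There are distinct signals $e_1,e_2,\ldots$ outside $E$, and dual solutions $\mu_i$ supported in $E\cup\{e_i\}$ with $\mu_i(e_i)=1$, such that the vectors $f_i:=f_{\mu_i}$ span distinct lines. After passing to a subsequence we may assume that, for every $i$,
\begin{enumerate}
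\item[(A1)] $f_i$ is not a non-negative combination of the $f_j$ with $j>i$;
\item[(A2)] for each $e\in\supp\mu_i$, the sign ($+$, $-$ or $0$) of $\mu_j(e)$ is the same for all $j>i$.
\end{enumerate}
For (A1), make the unit vectors $f_i/\|f_i\|$ converge, with angles to the limit that are acute and strictly decreasing. The later vectors then lie in a convex circular cone that excludes $f_i$. For (A2), thin out the terms after the first, then those after the second, and so on. Each step involves only finitely many sign patterns.

\paragraph{A chain of cones.}
Let $F$ be the union of the supports of $\mu_1,\ldots,\mu_s$. For $e\in F$ let $\sigma_e=\pm1$ be the sign of the last non-zero number among $\mu_1(e),\ldots,\mu_s(e)$. For $a\in\R^s$ put $\mu_a=\sum a_i\mu_i$ and $f_a=\sum a_if_i$. Every dual solution $\mu$ supported in $F$ has this form, because $\mu-\sum\mu(e_i)\mu_i$ is supported in $E$. Define the polyhedral cones
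\[
\mathcal{A}=\{a:\sigma_e\mu_a(e)\ge0\text{ for all }e\in F\},\qquad
\mathcal{C}_i=\{f_a:a\in\mathcal{A},\ a_j=0\text{ for }j<i\}.
\]
Taking $e=e_i$ shows that $a\ge0$ on $\mathcal{A}$. We claim that
\begin{equation}\label{chain}
\mathcal{C}_1\supsetneq\mathcal{C}_2\supsetneq\cdots\supsetneq\mathcal{C}_s\supsetneq\mathcal{C}_{s+1}=\{0\}.
\end{equation}
The choice of signs gives $f_s\in\mathcal{C}_s$. Let $i<s$, and let $a\in\mathcal{A}$ be non-zero with $a_j=0$ for $j\le i$. For $e\in\supp\mu_i$, (A2) leaves two possibilities. Either all the later $\mu_j(e)$ vanish, and then $\sigma_e\mu_i(e)>0$, or they all have the sign $\sigma_e$, and then $\sigma_e\mu_a(e)>0$. So $f_a+\epsilon f_i\in\mathcal{C}_i$ for small $\epsilon>0$.

If $\mathcal{C}_i=\mathcal{C}_{i+1}$, it follows that the closed interval $\{\tau\ge0:f_s+\tau f_i\in\mathcal{C}_{i+1}\}$ has no largest element; note that $f_s+\tau f_i$ is never zero. The interval is therefore unbounded, and $f_i\in\mathcal{C}_{i+1}$. This contradicts (A1) and proves (\ref{chain}).

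Choose $g_i\in\mathcal{C}_i\setminus\mathcal{C}_{i+1}$, and let $a^{(i)}$ be the lexicographically least point of the polyhedron $\{a\in\mathcal{A}:f_a=g_i\}$. Its first non-zero coordinate is the $i$th, so $a^{(1)},\ldots,a^{(s)}$ is a basis of $\R^s$. Let $Z$ be the set of positive vectors $\eta\in\R^s$ such that, for each $i$, the point $a^{(i)}$ is the unique minimizer of $a\cdot\eta$ on that polyhedron. This only requires $a^{(i)}$ to beat finitely many other vertices. So $Z$ is an open cone, and it contains $(\epsilon,\epsilon^2,\ldots,\epsilon^s)$ for small $\epsilon>0$.

\paragraph{A polyhedron with many facets.}
Take $T\ge m$ larger than the degrees of all signals in $F$, and let $k\ge T$. For a positive vector $\zeta\in\R^F$, let $K(\zeta)$ be the set of final states of the vectors $\xi=(\xi_{k-T},\ldots,\xi_{k-1})$ satisfying
\begin{equation}\label{local}
\sigma_e\langle e,\xi\rangle\le\zeta_e\qquad(e\in F).
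\end{equation}
The origin is an interior point of $K(\zeta)$. By linear programming duality,
\begin{equation}\label{support}
h_{K(\zeta)}(f)=\min\{a\cdot\eta(\zeta):a\in\mathcal{A},\ f_a=f\},\qquad
\eta_i(\zeta)=\zeta_{e_i}+\sum_{e\in F\cap E}\sigma_e\mu_i(e)\zeta_e,
\end{equation}
whenever either side is finite. The set $Z'$ of positive $\zeta$ with $\eta(\zeta)\in Z$ is a non-empty open cone.

Let $\zeta\in Z'$. For each facet of $K(\zeta)$ choose an outer normal $\phi$, and a minimizer $a_\phi$ in (\ref{support}) for $f=\phi$. By duality again, there are $t_\phi\ge0$ with $g_i=\sum t_\phi\phi$ and $h_{K(\zeta)}(g_i)=\sum t_\phi h_{K(\zeta)}(\phi)$. Then $\sum t_\phi a_\phi$ is a minimizer for $g_i$, so it equals $a^{(i)}$. Hence the $a_\phi$ span $\R^s$, and $K(\zeta)$ has at least $s$ facets.

\paragraph{Realization by measurements.}
Hoffman's bound \cite{hoffman} implies that, for a fixed matrix $H$, every solvable system $H\xi\le v$ has a solution whose norm is at most a constant times $\|v\|$. So there is a constant $c_0\ge1$, independent of $\zeta$, with two properties. First, every $\mathbf{x}\in K(\zeta)$ comes from a solution of (\ref{local}) with $\|\xi\|\le c_0(\|\mathbf{x}\|+\|\zeta\|)$. Second, every non-empty face of $K(\zeta)$ has a point of norm at most $c_0\|\zeta\|$, since it is the image of a set obtained by turning some of the inequalities (\ref{local}) into equations. Choose $\delta\in(0,1)$ so that $\|\xi\|\le\delta$ implies $|\langle e,\xi\rangle|\le1/2$ for all signals $e$.

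For a signal $e$ belonging to time $t$, let $v_e$ be the true value of $u_t$ if $e$ is an input, and of $y_t-z_t=-w_t$ if it is an output. Let $\Omega$ be the open set defined by
\[
v_e=\sigma_e(1-\zeta_e)\quad(e\in F),\qquad\zeta\in Z',\quad\|\zeta\|<\delta/(2c_0^2),
\]
and $|v_e|<1/2$ for the other signals of age less than $T$. Let $\bar{\mathbf{x}}_k$ be the true state. Then $S_k-\bar{\mathbf{x}}_k$ is the set of final states of the deviations $\xi$ which have zero initial state and satisfy $|v_e+\langle e,\xi\rangle|\le1$ for all signals of age less than $k$.

For noise in $\Omega$, every such deviation satisfies (\ref{local}), so $S_k-\bar{\mathbf{x}}_k\subset K(\zeta)$. Conversely, a solution of (\ref{local}) with $\|\xi\|\le\delta$, extended by zeros into the past, is such a deviation. So the two sets agree on the open ball of radius $\delta/(2c_0)$ about the origin, and this ball meets every non-empty face of $K(\zeta)$. Therefore $S_k$ has interior points and at least $s$ facets, and
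\begin{equation}\label{readoff}
h_{S_k}(g_i)=\langle g_i,\bar{\mathbf{x}}_k\rangle+a^{(i)}\cdot\eta(\zeta),\qquad i=1,\ldots,s.
\end{equation}

Finally take $k=T$. Starting from a point of $\Omega$, vary only $\zeta_{e_1},\ldots,\zeta_{e_s}$, subject to the $m$ affine conditions that keep $\bar{\mathbf{x}}_T$ fixed. The parameters range over a non-empty open subset of an affine space of dimension at least $s-m$, and the history depends continuously on them. By (\ref{support}) and (\ref{readoff}), $S_T$ determines the parameters. A continuous map which determines $S_T$ thus gives a continuous injection of this set into $\R^D$. By invariance of domain, $D\ge s-m$. \qed

\section{Proof of Theorem \ref{main1}}\label{appB}

\subsection{Plants of type (I) are finite}\label{suffI}

The form (I) is preserved by inversion and by the substitution of $\lambda^r$ for $\lambda$. So let $P=\kappa\lambda^c(1-\alpha\lambda^p)/(1-\beta\lambda^q)$. Let $\Delta$ be the greatest common divisor of the two binomials, and put $L=m+\deg\Delta\le\max(c+p,q)$. For every signal $e$, the polynomial $\Delta e$ is proportional to some $\lambda^i-\alpha\lambda^{i+p}$ or $\lambda^i-\beta\lambda^{i+q}$. As is usual for inequalities in two variables \cite{shostak}, we regard it as an edge joining the exponents that occur in it. A monomial is an edge with only one end. Call a vertex \textit{high} if it is at least $L$. Then $\mu$ is a dual solution exactly when $\Delta f_\mu$ has no term at a high vertex.

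Let $\mu$ be elementary. Any two edges of its support are linked by a chain of such edges meeting at high vertices, since the restriction of $\mu$ to a linked class is again a dual solution. Suppose that $\Delta f_\mu$ has non-zero terms at two exponents $i\ne j$. The support then contains a simple path from $i$ to $j$ whose interior vertices are high. Let $s_1$ and $s_2$ be the net numbers of upward steps along edges of the two kinds. Telescoping along the path gives a dual solution $\mu'$ with
\[
\Delta f_{\mu'}=\lambda^i-\alpha^{s_1}\beta^{s_2}\lambda^j,\qquad s_1p+s_2q=j-i,
\]
where $0^0=1$. By minimality $\mu$ is a multiple of $\mu'$. It remains to bound $(s_1,s_2)$.

Lift the path to a path $\Lambda$ in the square lattice from $(0,0)$ to $(s_1,s_2)$, and give the point $(a_1,a_2)$ the height $i+a_1p+a_2q$. The vertices of $\Lambda$ have distinct heights. Translation by $v=(q,-p)/\gcd(p,q)$ preserves height, so $\Lambda$ and $\Lambda+v$ share no vertex and are disjoint.

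If $\Lambda$ has more than one edge, it meets the line of height $L-1/2$ at exactly two points, on its first and last edges, and between them it stays above that line. Were these points more than $\|v\|$ apart, they would alternate along the line with their translates by $v$. This is impossible, since two arcs in a half-plane with alternating ends on its boundary must meet. So in all cases $\|(s_1,s_2)\|\le\|v\|+2$.

The integer solutions of $s_1p+s_2q=j-i$ are spaced $\|v\|\ge\sqrt2$ apart, so at most five of them obey this bound. Including monomials, there are at most $L+5\binom{L}{2}$ lines $\R f_\mu$. This proves finiteness, and also Remark \ref{size}.

\subsection{Plants of types (II) and (III) are finite}

First let $P=R$, so that $m=2$. Identify $X$ with $\mathbb{C}$ by evaluation at the root $e^{i\theta}/\rho$ of $d$. Then $\rho U$ is rotation through $\theta$. In case (III), $\rho Y$ exchanges $1$ and $\rho\lambda$, so it is a reflection. Let $G$ be the finite group generated by $\rho U$ and, in case (III), $\rho Y$.

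Consider the finite family consisting of $0$, $X$, and the images under $G$ of $\R\lambda$ and $\R b$. It is preserved by $\Phi_d$. It is preserved by $\Phi_\emptyset$ and $\Phi_{n,d}$ because $\Phi_\emptyset(V)\subset\R\lambda$ and $\Phi_{n,d}(V)\supset\R b$. It is preserved by $\Phi_n$ because $\Phi_n(V)=YV$ in case (III), while $\Phi_n(V)\supset\R n=\R b$ in case (II). So it contains every $W(E)$. By Proposition \ref{prop} and induction, there are finitely many $W_L(E)$ for each $L$.

In the general case every signal is proportional to $\lambda^je(\lambda^r)$, where $0\le j<r$ and $e$ is a signal of $R$. Separating exponents modulo $r$ gives
\[
W(E)=\bigoplus_{j=0}^{r-1}\{\lambda^jf(\lambda^r):f\in W_{L_j}(E_j)\},
\]
where $L_j=\lceil(m-j)/r\rceil$ and the $E_j$ are sets of signals of $R$. There are finitely many such sums.

\subsection{A plant that is not wild is exceptional}

Assume from now on that $(n,d)$ is not wild. It suffices to obtain a form in Definition \ref{list} with some integer $c$, since causality then forces $c\ge0$. We are thus free to scale $n$ and $d$ or to exchange them, which does not affect wildness.

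If $\deg n>\deg d$ and $n(0)=0$, replace $n$ by $n/\lambda$. Multiplication by $\lambda$ takes signals of the new pair to signals of the old one, and $W_m(\lambda E)=\lambda W_{m-1}(E)$. So the new pair is not wild either. Repeat this as long as possible. If the order reaches zero then $P$ is a monomial, which is of type (I). Otherwise, after an exchange if necessary, we may assume that
\[
n\text{ and }d\text{ are monic},\qquad\deg d=m,\qquad d(0)\ne0.
\]
Call the pair \textit{balanced} if also $\deg n=m$ and $n(0)\ne0$.

\paragraph{Periodicity.}
Identify $X$ with the ring $\R[\lambda]/(d)$, in which $\lambda$ and $b$ are units. If $E$ is the set of all inputs, then $W(E)=0$ and $W(E\cup\{\lambda^jn\})=\R U^jb$. Two of these lines coincide, so $U^N=\gamma I$ for some $N\ge1$ and $\gamma\ne0$. That is, $d$ divides $\lambda^N-\gamma$. Take $N$ minimal. Then $b,Ub,\ldots,U^{N-1}b$ span distinct lines. In the balanced case the same argument shows that a power of $Y$ is a non-zero scalar, and that $n$ divides a binomial of the same kind.

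Let $G$ now be the group generated by the non-zero scalars, by $U$ and, in the balanced case, by $Y$. In that case $G$ is, apart from the scalars, a hypergeometric group in the sense of \cite{bh}. The fact that $YU^{-1}-I$ has rank one, used below, is familiar from that theory. Put
\[
\mathcal{B}=\{gb:g\in G\},\qquad\mathcal{L}=\{\ell g:g\in G\}.
\]
In these sets proportional elements are identified, and we scale representatives as convenient. Already the $U^jb$ span $X$, and the $\ell U^j$ span its dual.

\paragraph{Projections.}
A \textit{word} is a finite composition of the four maps $\Phi$. Let $\mathcal{M}$ be the monoid of linear maps $M$ of $X$ for which $V\mapsto MV$ is a word. It contains $G$, because the inverses of $U$ and (in the balanced case) $Y$ are multiples of positive powers. By (\ref{four}), for $g\in G$ the maps
\[
V\mapsto V+\R gb=g\,\Phi_{n,d}\bigl((gU)^{-1}V\bigr),\qquad
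V\mapsto V\cap\ker(\ell g)=(Ug)^{-1}\Phi_\emptyset(gV)
\]
are words. Now let $b_1,\ldots,b_t\in\mathcal{B}$ and $\ell_1,\ldots,\ell_t\in\mathcal{L}$, with $(\ell_i(b_j))$ non-singular. Adding the lines and then intersecting with the kernels shows that
\begin{equation}\label{proj}
\text{the projection along }\spn(b_1,\ldots,b_t)\text{ onto }\textstyle\bigcap_i\ker\ell_i\text{ belongs to }\mathcal{M}.
\end{equation}

\begin{lemma}\label{torsion}
If $M\in\mathcal{M}$ and $b'\in\mathcal{B}$, the vectors $M^jb'$, $j\ge1$, lie on finitely many lines.
\end{lemma}

\begin{proof}
Write $b'=gb$ and $M=(Mg)U(gU)^{-1}$. Then $M$ is given by a word $\omega_2\circ\Phi_d\circ\omega_1$, in which $\omega_2$ gives $Mg$ and $\omega_1$ gives $(gU)^{-1}$. Repeating this word periodically into the past defines a set $E$ of signals, and $W(E)=0$ by Proposition \ref{prop}. In the $j$th copy, counted back from the present, change the displayed $\Phi_d$ to $\Phi_{n,d}$. This adds one signal $e$, and $W(E\cup\{e\})$ is spanned by $M^jgb$. As the pair is not wild, the lemma follows.
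\end{proof}

\begin{lemma}\label{cross}
Let $\Pi_0\in\mathcal{M}$ be a projection onto a subspace $H$. Let $v_1,v_2\in H$ be independent, and let $\ell_1,\ell_2$ be functionals with all four numbers $\ell_i(v_j)$ non-zero. Suppose that, for $i=1,2$, some element of $\mathcal{M}$ acts on $H$ as $\Pi_if=f-\ell_i(f)v_i/\ell_i(v_i)$. Put
\[
\chi=\frac{\ell_1(v_2)\ell_2(v_1)}{\ell_1(v_1)\ell_2(v_2)}.
\]
If $\chi=1$, then $\ell_1$ and $\ell_2$ are proportional on $H$. If $\chi\ne\pm1$, then both vanish at every element of $\Pi_0\mathcal{B}$ outside $\spn(v_1,v_2)$.
\end{lemma}

\begin{proof}
Scale so that $\ell_i(v_i)=1$, and let $f\in\Pi_0\mathcal{B}$ lie outside $\spn(v_1,v_2)$. The vectors $f'=\Pi_1f$ and $v=\Pi_1v_2$ are independent, and $\ell_2(v)=1-\chi$. By induction,
\[
(\Pi_1\Pi_2\Pi_1)^jf=f'-(1+\chi+\cdots+\chi^{j-1})\,\ell_2(f')\,v.
\]
For real $\chi\ne0,-1$ the sums in parentheses are all different. Lemma \ref{torsion}, applied to $\Pi_1\Pi_2\Pi_1\Pi_0$, then gives $\ell_2(f')=0$. Together with the symmetric statement this reads
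\[
\ell_2(f)=\ell_2(v_1)\ell_1(f),\qquad\ell_1(f)=\ell_1(v_2)\ell_2(f).
\]
If $\chi\ne1$, these equations force $\ell_1(f)=\ell_2(f)=0$. If $\chi=1$, they hold on $\spn(v_1,v_2)$ as well, and so on all of $\Pi_0\mathcal{B}$, which spans $H$.
\end{proof}

By (\ref{proj}), the required projections are available in two situations.
\begin{enumerate}
\item[(P1)] $H=X$, with $v_1,v_2\in\mathcal{B}$ and $\ell_1,\ell_2\in\mathcal{L}$.
\item[(P2)] $H=\ker\ell_0$ and $v_i=b_0-b_i$, where $\ell_0,\ell_1,\ell_2\in\mathcal{L}$, $b_0,b_1,b_2\in\mathcal{B}$, and $\ell_0(b_j)=1$ for $j=0,1,2$. Here $\Pi_0$ projects along $b_0$, and $\Pi_i$ is the restriction of the projection along $\spn(b_0,b_i)$ onto $\ker\ell_0\cap\ker\ell_i$.
\end{enumerate}

\paragraph{Neighbours.}
Say that $b'\in\mathcal{B}$ and $\ell'\in\mathcal{L}$ are \textit{neighbours} if $\ell'(b')\ne0$.

\begin{lemma}\label{rank}
The neighbours of any element of $\mathcal{L}$ span a space of dimension at most two.
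\end{lemma}

\begin{proof}
Since $G$ acts transitively, this dimension is the same for all elements of $\mathcal{L}$. It is also the same for the elements of $\mathcal{B}$. To see this, consider the non-degenerate symmetric form $[f,f']=\ell(ff'b^{-1})$, with products taken modulo $d$. We have $[b,\cdot]=\ell$. The map $U$ is self-adjoint, and so is $Y=U-b\ell$ in the balanced case. Hence $G$ is closed under adjoints, and the linear isomorphism $f\mapsto[f,\cdot]$ carries $\mathcal{B}$ onto $\mathcal{L}$. It carries the neighbours of $\ell$ onto the neighbours of $b$.

Suppose that the common dimension is at least three. A \textit{rectangle} consists of two distinct elements of $\mathcal{L}$ and two distinct common neighbours.

We first show that every rectangle has $\chi=-1$. Apply Lemma \ref{cross} in situation (P1). If $\chi=1$, the two functionals are not distinct. If $\chi\ne\pm1$, all their neighbours lie in a plane. Both are excluded. Since three non-zero numbers cannot be pairwise opposite, it follows that two distinct elements of $\mathcal{L}$, or of $\mathcal{B}$, have at most two common neighbours.

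Next we show that there is no rectangle at all. Suppose that $\ell_0,\ell_1,b_0,b_1$ form one. Choose third neighbours $b_2$ of $\ell_0$, $b_3$ of $\ell_1$, $\ell_2$ of $b_0$ and $\ell_3$ of $b_1$. After scaling,
\[
\bigl(\ell_i(b_j)\bigr)_{i,j=0}^{3}=
\begin{bmatrix}1&1&1&0\\1&-1&0&1\\1&0&\epsilon_1&\epsilon_2\\0&1&\epsilon_3&\epsilon_4\end{bmatrix}.
\]
A non-zero $\epsilon_i$ completes a rectangle with three of the entries $\pm1$, so $\epsilon_1,\epsilon_2,\epsilon_3\in\{0,-1\}$ and $\epsilon_4\in\{0,1\}$. The Schur complement of the upper left $2\times2$ block is
\[
\begin{bmatrix}\epsilon_1-\frac12&\epsilon_2-\frac12\\[2pt]\epsilon_3-\frac12&\epsilon_4+\frac12\end{bmatrix}.
\]
It has three negative entries and one positive entry, so it is non-singular. Hence $b_0,\ldots,b_3$ are independent. In situation (P2) we now have
\[
\bigl(\ell_i(v_j)\bigr)_{i,j=1}^{2}=\begin{bmatrix}2&1\\1&1-\epsilon_1\end{bmatrix},\qquad\chi\in\{\tfrac12,\tfrac14\}.
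\]
But $b_3=\Pi_0b_3$ lies outside $\spn(v_1,v_2)$ and $\ell_1(b_3)=1$. This contradicts Lemma \ref{cross}.

Finally take neighbours $\ell_0$ and $b_0$. Extend them to independent neighbours $b_0,b_1,b_2$ of $\ell_0$ and independent neighbours $\ell_0,\ell_1,\ell_2$ of $b_0$, scaled so that $\ell_0(b_j)=\ell_i(b_0)=1$. There are no rectangles, so $\ell_i(b_j)=0$ for $i,j\in\{1,2\}$. In situation (P2) all four numbers $\ell_i(v_j)$ therefore equal one. By Lemma \ref{cross}, $\ell_1$ and $\ell_2$ are proportional on $\ker\ell_0$, which contradicts the independence of $\ell_0,\ell_1,\ell_2$.
\end{proof}

\paragraph{The impulse response.}
For $j\in\mathbb{Z}$ put $h_j=\ell(U^jb)$, and let $J=\{j:h_j\ne0\}$. Then $J$ is non-empty and $h_{j+N}=\gamma h_j$. For any polynomial $f$, the coefficient of $\lambda^{-1}$ in the expansion of $f/d$ at infinity is $\ell(f\bmod d)$. So for every integer $t$,
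\begin{equation}\label{markov}
\frac{U^tb}{d}=\sum_{j\ge0}h_{j+t}\lambda^{-j-1}.
\end{equation}

If $\ell$ has at most two neighbours, then at most two of any $N$ consecutive $h_j$ are non-zero. Summing (\ref{markov}) gives
\begin{equation}\label{two}
\frac{U^tb}{d}=\frac{\alpha_1\lambda^i+\alpha_0\lambda^j}{\lambda^N-\gamma}
\end{equation}
for some integers $i,j$ and real $\alpha_0,\alpha_1$.

If $\ell$ has at least three neighbours, they span a plane $V$ by Lemma \ref{rank}. Let $i,j\in J$. The functional $\ell U^{i-j}$ is non-zero at $U^jb\in V$, so it vanishes on at most one neighbour of $\ell$. The span of its own neighbours, which is $U^{j-i}V$, therefore equals $V$. Consequently $U^rV=V$, where $r\ge1$ is the greatest common divisor of the differences of elements of $J$. Let $\psi$ be the characteristic polynomial of $U^r$ on $V$. The set $J$ lies in one residue class modulo $r$, and along that class the $h_j$ obey the second order recurrence given by $\psi$. Summing (\ref{markov}) now gives
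\begin{equation}\label{three}
\frac{U^tb}{d}=\lambda^i\,\frac{\alpha_1\lambda^r+\alpha_0}{\psi(\lambda^r)}
\end{equation}
for some integer $i$ and real $\alpha_0,\alpha_1$. If $t=0$ and $-1\in J$, we can take $i=0$.

\paragraph{Pairs that are not balanced.}
Either $\deg n<m$ and $n=b$, or $n(0)=0$ and $n=\lambda\,U^{-1}b$. If $\ell$ has at most two neighbours, (\ref{two}) shows that the plant is of type (I).

Otherwise (\ref{three}) applies. Since $\mathcal{B}$ consists of the $U^jb$, the neighbours of $\ell$ all lie in one orbit of $U^r$. There are at least three of them, so the square of $U^r|_V$ is not scalar. Some power of it is a non-zero scalar, so it is diagonalizable over $\mathbb{C}$ with eigenvalues of equal modulus. Real eigenvalues would make the square scalar. Hence the roots of $\psi$ are $e^{\pm i\theta}/\rho$, with $\theta\in(0,\pi)$ a rational multiple of $\pi$, and the plant is of type (II).

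\paragraph{Balanced pairs.}
Here $n/d=1+b/d$. Put $\ell'=\ell U^{-1}$ and $\Gamma=YU^{-1}=I-b\ell'$. Then
\[
\tau:=\det\Gamma=1-\ell'(b)=n(0)/d(0)\ne0.
\]
If $b$ is the only neighbour of $\ell'$, then $h_j=\ell'(U^{j+1}b)$ vanishes unless $N$ divides $j+1$. By (\ref{markov}), $n/d=1+h_{N-1}/(\lambda^N-\gamma)$, which is of type (I).

Otherwise let $b'$ be a neighbour of $\ell'$ distinct from $b$. Since
\[
\Gamma^jb'=b'-(1+\tau+\cdots+\tau^{j-1})\,\ell'(b')\,b,
\]
Lemma \ref{torsion} forces $\tau=-1$. Then $h_{-1}=\ell'(b)=2$, and $b$, $b'$ and $\Gamma b'$ are three distinct neighbours of $\ell'$. By transitivity $\ell$ also has at least three neighbours. So (\ref{three}) holds with $t=i=0$, and
\[
n/d=\tilde\psi(\lambda^r)/\psi(\lambda^r)
\]
for a monic real quadratic $\tilde\psi$. If the two quadratics have a common factor, the plant is of type (I). If not, then $n=\tilde\psi(\lambda^r)$, $d=\psi(\lambda^r)$ and $\tilde\psi(0)=-\psi(0)$. Both $n$ and $d$ divide binomials with non-zero constant term. So each quadratic has two distinct roots of equal modulus, whose arguments are rational multiples of $\pi$. The one with negative constant term has roots $\pm1/\rho$ for some $\rho>0$, and the other then has non-real roots $e^{\pm i\theta}/\rho$. The plant is of type (III). \qed

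\section{Proof of Theorem \ref{main2}}\label{appC}

Theorems \ref{main1} and \ref{fund}(i) show that (a) implies (b). Clearly (b) implies (c), and (c) implies (e).

Assume (b). For $f\in\mathcal{F}$, the number $h_{S_{k+1}}(f)$ is the maximum of $\langle f,\mathbf{x}_{k+1}\rangle$ over $(\mathbf{x}_k,u_k)$, subject to the template inequalities for $S_k$ and to $|u_k|\le1$, $|y_k-z_k|\le1$. This linear program has a fixed matrix and a fixed objective, and its right hand side is affine in $(\mathbf{h}_k,z_k)$. For a consistent history its value is finite, and equals the least value of the dual objective over the finitely many basic feasible solutions of the dual program. This gives the recursion $\Psi$. In particular $\mathbf{h}_k$ depends continuously on the history, which proves (d).

Now suppose that (a) fails. By Theorem \ref{main1} the pair is wild, so Theorem \ref{fund}(ii) applies for every $s$. This rules out (d). For a fixed $s$, the events that the noise lies in $\Omega$ on successive disjoint blocks of length $T$ are independent and have the same positive probability. So with probability one $\nu(S_k)\ge s$ for infinitely many $k$. Intersecting these events over all $s$ rules out (e), and with it (c) and (b). \qed

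\end{document}
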